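# Smoothing before or after differentiating in ε-insensitive regression

Claude

*Autonomous unpublished manuscript*

**Abstract** A smooth support vector machine for ε-insensitive regression can be built by smoothing the objective function or by smoothing its optimality condition. We ask whether the choice matters. A smoothing is measured by the Lipschitz constant of its Jacobian at a prescribed uniform error in the gradient, both in Euclidean norms. The two machines of Gu, Chen, Ko, Lee and Chen are both gradient systems, and they coincide for $p=2$. Nevertheless, smoothing the optimality condition is strictly more powerful. For $m$ linearly independent inputs and all small errors, we determine the best constant of each approach up to factors depending only on the condition number of the inputs. For bounded condition number their ratio reaches the order $m^{1/8}$. At a coarser error level the ratio reaches the order $\sqrt m$, even if the smoothed objective is allowed any fixed multiple of the error. This order is sharp: in $d$ variables, every smoothing of a gradient can be replaced by the gradient of a function, not necessarily convex, with 8 times the error and $32\sqrt d$ times the Lipschitz constant.

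**Keywords** Support vector machine · ε-insensitive loss function · Optimal smoothing · Lasry–Lions regularization

## 1 Introduction

Support vector regression fits an affine function to data while ignoring residuals smaller than a threshold $\varepsilon>0$ [16]. Let the rows of $A\in\mathbb R^{m\times n}$ be the inputs and let $y\in\mathbb R^m$ hold the observations. Put $\bar A=(A,\mathbf 1)$, $\omega=(x,b)\in\mathbb R^{n+1}$ and $r(\omega)=\bar A\omega-y$. With $|t|_\varepsilon=\max\{0,|t|-\varepsilon\}$ and $C>0$, the problem studied in [4, 9] is

$$
\min_\omega\ F(\omega):=\tfrac12\|\omega\|^2+Cf(\omega),\qquad f(\omega):=\tfrac12\sum_{i=1}^m|r_i(\omega)|_\varepsilon^2. \tag{1}
$$

Its unique solution $\bar\omega$ satisfies $\omega+C\nabla f(\omega)=0$. The map $\nabla f$ is only piecewise affine, so it is smoothed before the classical Newton method is applied.

Lee, Hsieh and Huang [9] smooth the objective. Gu, Chen, Ko, Lee and Chen [4] propose two machines and distinguish them by the order of two operations. Their first machine smooths $f$ and then differentiates, while their second differentiates $f$ and then smooths. They compare the two by pointwise inequalities and by experiments. This raises the question whether one order can achieve something that the other cannot.

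**Definition 1.1** Let $f\in C^1(\mathbb R^d)$. A $(\delta,L)$-*smoothing* of $\nabla f$ is a $C^1$ map $G:\mathbb R^d\to\mathbb R^d$ such that

$$
\|G(\omega)-\nabla f(\omega)\|\le\delta,\qquad \|G'(\omega)-G'(\tilde\omega)\|\le L\|\omega-\tilde\omega\|\qquad\text{for all }\omega,\tilde\omega .
$$

It is of the *first type* if $G=\nabla g$ for some function $g$. The *second type* carries no such restriction. For $\delta>0$, we write $L_1(\delta)$ and $L_2(\delta)$ for the infimum of $L$ over the two types.

Clearly $L_2\le L_1$. The two parameters govern the smoothed equation $H(\omega):=\omega+CG(\omega)=0$ in the following way. By strong convexity of $F$, every zero $\hat\omega$ of $H$ satisfies

$$
\|\hat\omega-\bar\omega\|\le\|\nabla F(\hat\omega)\|\le C\delta .
$$

By Taylor's formula, every Newton step $\Delta$ satisfies $\|H(\omega+\Delta)\|\le\frac12CL\|\Delta\|^2$. Thus $\delta$ controls the bias and $L$ controls the quadratic convergence.

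In this paper, we compare $L_1$ with $L_2$. Both machines of [4] turn out to be of the first type (Proposition 2.1), so they do not decide the question. Our answer has three parts.

1. Suppose that the inputs are linearly independent and that the singular values of $A$ lie in $[s,\kappa s]$. For all small $\delta$, up to factors depending only on $\kappa$,
$$
\delta L_1(\delta)\asymp m^2+ms^3+\sqrt m\,s^4,\qquad \delta L_2(\delta)\asymp m^2+\sqrt m\,s^4
$$
(Corollary 3.1). The first order is attained by the first machine of [4]. The second is attained by a new machine, which smooths the equation for $b$ more narrowly than the others. At $s=m^{3/8}$ the ratio has order $m^{1/8}$.

2. For each fixed $K\ge1$, there are data with orthogonal inputs and an error level $\delta$, proportional to $m\varepsilon$, for which $L_1(K\delta)/L_2(\delta)$ is at least of order $\sqrt m$ (Corollary 3.2).

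3. For every $f\in C^1(\mathbb R^d)$ we have $L_1(8\delta)\le32\sqrt d\,L_2(\delta)$ (Theorem 4.1). For problem (1), one may take $d=\operatorname{rank}\bar A\le m$. Hence the order in part 2 is sharp when $K\ge8$.

We have not optimized the constants, and we make no claim about iteration counts.

Earlier work on optimal smoothing concerns approximation by functions with Lipschitz gradient. It includes the framework of Beck and Teboulle [2], the exact results and lower bounds of Samakhoana and Grimmer [13, 14], and the scalar losses of Xin and Deng [17]. For that problem the Lasry–Lions regularization [1, 8] has dimension-free constants, whereas Gaussian convolution loses a factor $\sqrt d$ [7, 12]. Nemirovskii and Semenov [11] showed that the next order of smoothness cannot in general be attained in Hilbert space; see Tsar'kov [15] for vector-valued maps. We know of no work that compares gradient and non-gradient smoothings of the same function.

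Our lower bounds exploit the phenomenon of [11], namely many small independent kinks, through Lindeberg's replacement method [10]. Our upper bound adapts the Lasry–Lions construction by inserting a line integral of $G$ into its kernel, much as a magnetic potential is inserted into a translation.

Sections 2 and 3 treat the two types of machine. Section 4 bounds the gap between them, and Sect. 5 discusses nonlinear kernels. Norms are Euclidean or spectral unless a subscript says otherwise. Scalar functions act on vectors componentwise, $\mathbb B(c,\rho)$ is a closed ball, and $a:=\|A\|$. For $q\ge2$, the triangle and Cauchy–Schwarz inequalities give

$$
\|\bar Ah\|_q\le(a^2+m^{2/q})^{1/2}\|h\|. \tag{2}
$$

When $A$ has rank $m$, we let $s$ be its smallest singular value and $A^\dagger=A^T(AA^T)^{-1}$. We then use the parametrization

$$
\omega(v,b):=\bigl(A^\dagger(v+y),\,b\bigr),\qquad r(\omega(v,b))=v+b\mathbf 1,\qquad \|A^\dagger\|=1/s. \tag{3}
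$$

## 2 The first type of smooth support vector machine

Let $\ell(t)=\frac12|t|_\varepsilon^2$ and $T=\ell'$, so that $\nabla f=\bar A^TT(r)$. For $0<\alpha\le\varepsilon$ and $u=|t|-\varepsilon$, the functions of [4] with $p=2$ are

$$
\phi_\varepsilon(t,\alpha)=\begin{cases}u^2+\alpha^2/3& u\ge\alpha,\\ (u+\alpha)^3/(6\alpha)&|u|<\alpha,\\ 0&u\le-\alpha,\end{cases}
\qquad
\psi_{\varepsilon,2}(t,\alpha)=\begin{cases}u& u\ge\alpha,\\ (u+\alpha)^2/(4\alpha)&|u|<\alpha,\\ 0&u\le-\alpha.\end{cases}
$$

Put $T_\alpha(t)=\psi_{\varepsilon,2}(t,\alpha)\operatorname{sgn}(t)$, and also $T_\infty(t)=t$.

**Lemma 2.1** *For $0<\alpha\le\varepsilon$, the following hold.*

(a) $\nabla_t\phi_\varepsilon(t,\alpha)=2T_\alpha(t)$.

(b) $|T_\alpha-T|\le\alpha/4$ *and* $|T_\infty-T|\le\varepsilon$.

(c) $0\le T_\alpha'\le1$, *and $T'_\alpha$ is Lipschitz with constant $1/(2\alpha)$.*

*Proof* Part (a) follows by differentiating each piece. For (b), $|T_\alpha-T|$ equals $(\alpha-|u|)^2/(4\alpha)$ when $|u|<\alpha$ and vanishes otherwise, while $|T_\infty-T|=\min\{|t|,\varepsilon\}$. For (c), $T'_\alpha(t)$ is the projection of $(u+\alpha)/(2\alpha)$ onto $[0,1]$. □

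The first machine of [4] uses $G=\nabla\bigl[\frac12\sum_i\phi_\varepsilon(r_i,\alpha)\bigr]$. (The expanded formula in [4, Eq. (17)] has $C$ where its definition gives $C/2$; we follow the definition.) The second uses $G=\bar A^TP(r)$, where $P(t)=\psi_{\varepsilon,p}(t,\alpha)\operatorname{sgn}(t)$ is a $C^1$ function depending on $p\ge2$.

**Proposition 2.1** *Both machines of [4] are of the first type. For $p=2$ they are identical.*

*Proof* If $\Psi'=P$, then $\bar A^TP(r)=\nabla\sum_i\Psi(r_i)$. The second claim is Lemma 2.1(a). □

The same integration argument is familiar from smoothed quantile regression [5]. We now bound $L_1$. The lower bound covers every smoothed objective, whether or not it is separable or convex.

**Theorem 2.1** *Let $f$ be as in (1).*

(a) *If $0<\delta\le m\varepsilon/4$, then the first machine of [4], with a suitable $\alpha$, gives*
$$
L_1(\delta)\le\frac{m^2+ma^3+\sqrt m\,a^4}{2\delta}.
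$$

(b) *If $A$ has rank $m$ and $0<\delta\le m\varepsilon/24$, then*
$$
L_1(\delta)\ge\frac{3\,ms^3}{512\,\delta}.
$$

*Proof* (a) Take $G=\bar A^TT_\alpha(r)$ with $\alpha=4\delta/(\sqrt m(a+\sqrt m))\le\varepsilon$. By (2) and Lemma 2.1(b), its error is at most $(a+\sqrt m)\sqrt m\,\alpha/4=\delta$. For unit vectors $k,l$, Lemma 2.1(c) and Hölder's inequality give

$$
\bigl|l^T(G'(\omega+h)-G'(\omega))k\bigr|\le\frac{\|\bar Ah\|_3\|\bar Ak\|_3\|\bar Al\|_3}{2\alpha}\le\frac{\sqrt2\,(a^3+m)}{2\alpha}\|h\|.
$$

The last constant equals $\frac{\sqrt2}{8\delta}(\sqrt m\,a^4+ma^3+m^{3/2}a+m^2)$. The claim follows from $m^{3/2}a\le m^2+ma^3$.

(b) Let $\nabla g$ be a $(\delta,L)$-smoothing. Using (3), define

$$
\tilde g(v,b)=g(\omega(v,b)),\qquad \tilde f(v,b)=f(\omega(v,b))=\sum_i\ell(v_i+b).
$$

Then $|\partial_b(\tilde g-\tilde f)|\le\delta$. Moreover, $\partial_{v_i}^2\tilde g$ is Lipschitz in $v_i$ with constant $L/s^3$, because $\|A^\dagger e_i\|\le1/s$.

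Put $\rho=32\delta/m$, so that $\frac32\rho\le2\varepsilon$. Let $X$ take the values $0,2\rho$ with probabilities $\frac14,\frac34$. Let $Y$ take the values $\rho,3\rho$ with probabilities $\frac34,\frac14$. For a function $\varphi$ of one variable,

$$
\mathbb E\varphi(Y)-\mathbb E\varphi(X)=\tfrac14\bigl[\varphi(3\rho)-3\varphi(2\rho)+3\varphi(\rho)-\varphi(0)\bigr]. \tag{4}
$$

If $\varphi''$ is $M$-Lipschitz, this third difference shows that (4) is at most $M\rho^3/4$ in absolute value. With independent copies $X_i,Y_i$, define for any function $w(v,b)$

$$
D(w,b)=\mathbb E\,w(Y_1,\dots,Y_m,b)-\mathbb E\,w(X_1,\dots,X_m,b).
$$

Replacing $X_i$ by $Y_i$ one index at a time, we obtain

$$
|D(\tilde g,b)|\le\frac{m\rho^3L}{4s^3}\qquad\text{for every } b. \tag{5}
$$

Next we evaluate $D(\tilde f,b)$ at two points by means of (4).

(i) At $b_0=\varepsilon$, the function $\ell$ is quadratic on $[b_0,b_0+3\rho]$. Hence $D(\tilde f,b_0)=0$.

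(ii) At $b_1=\varepsilon-\frac32\rho\ge-\varepsilon$, the values of $\ell(b_1+j\rho)$ for $j=0,1,2,3$ are $0,\,0,\,\rho^2/8,\,9\rho^2/8$. Hence $D(\tilde f,b_1)=\frac3{16}m\rho^2$.

The bound on $\partial_b(\tilde g-\tilde f)$ gives

$$
|D(\tilde g-\tilde f,b_1)-D(\tilde g-\tilde f,b_0)|\le2\delta|b_1-b_0|=3\rho\delta=\tfrac3{32}m\rho^2 .
$$

Combining this with (i), (ii) and (5) yields $\frac3{32}m\rho^2\le m\rho^3L/(2s^3)$. Thus $L\ge3s^3/(16\rho)$, which is the claim. □

The proof uses the accuracy of the equation for $b$ only. In a gradient system, that equation can be integrated to give accurate differences of function values, and these must have a Lipschitz Hessian in $x$. A general system escapes this requirement.

## 3 The second type of smooth support vector machine

The $m$ scalar smoothing errors add up in the equation for $b$, but they pass through $A^T$ in the equations for $x$. This suggests using two smoothing widths:

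$$
G_{\alpha,\beta}(\omega)=\begin{bmatrix}A^TT_\alpha(r(\omega))\\ \mathbf 1^TT_\beta(r(\omega))\end{bmatrix},\qquad \alpha\in(0,\varepsilon]\cup\{\infty\},\quad \beta\in(0,\varepsilon]. \tag{6}
$$

For $\alpha\neq\beta$ the Jacobian is in general not symmetric. We first check that (6) defines a well-posed system.

**Proposition 3.1** *Let $H(\omega)=\omega+CG_{\alpha,\beta}(\omega)$. In each of the following cases, $H'$ is nonsingular everywhere and $H$ has exactly one zero.*

(a) *$C(a^2+m)<1$. In this case $H$ is also strongly monotone.*

(b) *The inputs are mutually orthogonal and $C>0$ is arbitrary.*

*Proof* Let $D_\alpha=\operatorname{diag}T'_\alpha(r)$ and $D_\beta=\operatorname{diag}T'_\beta(r)$, whose entries lie in $[0,1]$. Then

$$
G'_{\alpha,\beta}=\begin{bmatrix}A^TD_\alpha\\ \mathbf 1^TD_\beta\end{bmatrix}\bar A .
$$

(a) Each factor has norm at most $(a^2+m)^{1/2}$. Hence $CG_{\alpha,\beta}$ is a contraction, and all claims follow.

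(b) The block $M=I+CA^TD_\alpha A$ of $H'$ is positive definite. Since $AM^{-1}=(I+CAA^TD_\alpha)^{-1}A$, its Schur complement is

$$
1+C\,\mathbf 1^TD_\beta(I+CAA^TD_\alpha)^{-1}\mathbf 1 .
$$

This is at least 1, because $AA^T$ is diagonal. So $H'$ is nonsingular.

For fixed $b$, the first $n$ equations are the optimality condition of a strongly convex function of $x$. They have a unique solution $x(b)$, which is $C^1$ in $b$. The derivative of the last equation along $(x(b),b)$ is the Schur complement, so that equation has exactly one root. □

**Theorem 3.1** *Let $f$ be as in (1). The machine (6), with suitable widths, gives the following bounds.*

(a) *If $0<\delta\le\frac\varepsilon2\min\{m,a\sqrt m\}$, then $L_2(\delta)\le(m^2+\sqrt m\,a^4)/(2\delta)$.*

(b) *If $\delta>0$ and $2\varepsilon a\sqrt m\le\delta\le m\varepsilon/2$, then $L_2(\delta)\le m^2/(2\delta)$.*

*Proof* In both cases take $\beta=2\delta/m\le\varepsilon$. The last component of (6) has error at most $m\beta/4=\delta/2$. By Lemma 2.1(c) and (2), its gradient has Lipschitz constant at most

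$$
\frac{a^2+m}{2\beta}=\frac{m(a^2+m)}{4\delta}. \tag{7}
$$

(a) Take $\alpha=2\delta/(a\sqrt m)\le\varepsilon$. The first block has error at most $a\sqrt m\,\alpha/4=\delta/2$. For a unit vector $k$, the first block of $(G'_{\alpha,\beta}(\omega+h)-G'_{\alpha,\beta}(\omega))k$ has norm at most

$$
\frac a{2\alpha}\|\bar Ah\|_4\|\bar Ak\|_4\le\frac{a^2\sqrt m\,(a^2+\sqrt m)}{4\delta}\|h\|.
$$

Adding (7) gives the constant $(\sqrt m\,a^4+2a^2m+m^2)/(4\delta)$. Now use $2a^2m\le\sqrt m\,a^4+m^2$.

(b) Take $\alpha=\infty$. The first block is affine and has error at most $a\sqrt m\,\varepsilon\le\delta/2$. Only (7) contributes to $L$, and the range of $\delta$ forces $a^2\le m$. □

For linearly independent inputs with bounded condition number, the order in part (a) cannot be improved.

**Theorem 3.2** *Let $f$ be as in (1), and let $A$ have rank $m$.*

(a) *If $0<\delta\le m\varepsilon/4$, then $L_2(\delta)\ge m^2/(16\delta)$.*

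(b) *If $0<\delta\le\varepsilon s\sqrt m/4$, then $L_2(\delta)\ge\sqrt m\,s^4/(16\delta)$.*

*Proof* Let $G=(G_x,G_b)$ be a $(\delta,L)$-smoothing. For $0<\rho\le2\varepsilon$, write

$$
\Delta^2\varphi=\varphi(\varepsilon+\rho)-2\varphi(\varepsilon)+\varphi(\varepsilon-\rho).
$$

Then $\Delta^2T=\rho$. Also $|\Delta^2\varphi|\le M\rho^2$ whenever $\varphi'$ is $M$-Lipschitz.

(a) The function $b\mapsto G_b(\omega(0,b))$ is within $\delta$ of $mT(b)$, and its derivative is $L$-Lipschitz. Hence $m\rho\le4\delta+L\rho^2$. Take $\rho=8\delta/m$.

(b) Define $P(v)=(A^\dagger)^TG_x(\omega(v,0))$. Since $(A^\dagger)^TA^T=I$, we have $\|P(v)-T(v)\|\le\delta/s$. Moreover, $\partial_{v_i}P_i$ is Lipschitz in $v_i$ with constant $L/s^3$.

Let $Z_1,\dots,Z_m$ be independent, with values $-1,0,1$ and probabilities $\frac14,\frac12,\frac14$. Put $V_i=\varepsilon+\rho Z_i$ and $\eta_i=2Z_i^2-1$. Then $\|\eta\|=\sqrt m$ and $\mathbb E[\eta_i\varphi(V_i)]=\frac14\Delta^2\varphi$. Conditioning on the other coordinates in each term of $\eta^TP(V)$, we get

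$$
\frac{m\rho}4=\mathbb E[\eta^TT(V)]\le\frac{\sqrt m\,\delta}s+\mathbb E[\eta^TP(V)]\le\frac{\sqrt m\,\delta}s+\frac{m\rho^2L}{4s^3}.
$$

Take $\rho=8\delta/(s\sqrt m)$. □

**Corollary 3.1** *Let $A$ have rank $m$, put $\kappa=a/s$, and let $0<\delta\le\varepsilon\min\{m/24,\ s\sqrt m/4\}$. Then*

$$
\frac1{512}\le\frac{\delta L_1(\delta)}{m^2+ms^3+\sqrt m\,s^4}\le\frac{\kappa^4}2,
\qquad
\frac1{32}\le\frac{\delta L_2(\delta)}{m^2+\sqrt m\,s^4}\le\frac{\kappa^4}2 .
$$

*Proof* Combine Theorems 2.1, 3.1(a) and 3.2 with $L_1\ge L_2$. □

For bounded $\kappa$, the first machine of [4] is therefore optimal in order among all smoothings of the objective. The machine (6) is optimal in order among all smoothings of the optimality condition. Their ratio has order

$$
1+\frac{ms^3}{m^2+\sqrt m\,s^4}.
$$

This tends to infinity exactly when $m^{1/3}\ll s\ll m^{1/2}$. It is never larger than order $m^{1/8}$, because $ms^3=m^{1/8}(m^2)^{1/4}(\sqrt m\,s^4)^{3/4}$.

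The gap survives if the first type is allowed a larger error.

**Corollary 3.2** *Let $K\ge1$, $n=m$ and $A=sI$, with arbitrary $y$.*

(a) *If $s=m^{3/8}$, then for every $0<\delta\le\varepsilon m^{7/8}/(24K)$,*
$$
L_1(K\delta)\ge\frac{3\,m^{1/8}}{512K}\,L_2(\delta)>0 .
$$

(b) *If $s=\sqrt m/(48K)$ and $\delta=m\varepsilon/(24K)$, then*
$$
L_1(K\delta)\ge10^{-7}K^{-4}\sqrt m\;L_2(\delta)>0 .
$$

*Proof* In both cases Theorem 2.1(b) gives $L_1(K\delta)\ge3ms^3/(512K\delta)$, and Theorem 3.2(a) gives $L_2(\delta)>0$.

In (a), Theorem 3.1(a) gives $L_2(\delta)\le m^2/\delta$, and $ms^3=m^{17/8}$.

In (b), we have $\delta=2\varepsilon s\sqrt m$, so Theorem 3.1(b) gives $L_2(\delta)\le m^2/(2\delta)$. The ratio is at least $3s^3/(256Km)=3\sqrt m/(256\cdot48^3K^4)$. □

By Proposition 3.1(b), the second-type systems in these examples are well posed for every $C>0$.

## 4 The largest gap between the two types

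In this section $f$ is an arbitrary $C^1$ function on $\mathbb R^d$, and $x,z,c$ denote points of $\mathbb R^d$.

**Theorem 4.1** *Let $G$ be a $(\delta,L)$-smoothing of $\nabla f$ with $\delta,L>0$. Then there is $g\in C^\infty(\mathbb R^d)$ such that $\nabla g$ is an $(8\delta,\,32\sqrt d\,L)$-smoothing of $\nabla f$.*

Put $\tau=\sqrt{\delta/L}$, and replace $f$ and $G$ by $f(\tau\,\cdot)/(\tau\delta)$ and $G(\tau\,\cdot)/\delta$. This reduces the theorem to the case $\delta=L=1$, which we assume until its proof is complete. Define

$$
S=\tfrac12(G'+G'^T),\qquad W=\tfrac12(G'-G'^T),\qquad J(x,z)=\int_0^1G(x+t(z-x))^T(z-x)\,dt .
$$

Since $\|G-\nabla f\|\le1$, we have

$$
|f(x)+J(x,z)-f(z)|\le\|x-z\|. \tag{8}
$$

The plan is to construct, with no loss in the dimension, a function whose Hessian stays a bounded distance from $S$. A Gaussian convolution then finishes the proof. For a center $c$, let

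$$
q_c(x)=G(c)^T(x-c)+\tfrac12(x-c)^TS(c)(x-c),\qquad R_c(x,z)=J(x,z)-q_c(z)+q_c(x).
$$

**Lemma 4.1** *For every $c$, the following hold.*

(a) $\|W(c)\|\le\sqrt2$.

(b) *The two functions $\pm R_c(x,z)+\frac92(\|x\|^2+\|z\|^2)$ are convex on $\mathbb B(c,1)\times\mathbb B(c,1)$.*

*Proof* (a) Let $e,e'$ be orthonormal and $h(\theta)=\rho(e\cos\theta+e'\sin\theta)$. The integrals of $\dot h^T\nabla f(c+h)$ and $\dot h^TG(c)$ over $[0,2\pi]$ vanish. The integral of $\dot h^TG'(c)h$ equals $2\pi\rho^2e'^TW(c)e$. Since

$$
\|\nabla f(c+h)-G(c)-G'(c)h\|\le1+\rho^2/2,
$$

we obtain $|e'^TW(c)e|\le1/\rho+\rho/2$. Take $\rho=\sqrt2$, and note that $W(c)e$ is orthogonal to $e$.

(b) Let $V=G-\nabla q_c$, so that

$$
R_c(x,z)=\int_0^1V(x+t(z-x))^T(z-x)\,dt .
$$

The Jacobian $V'=G'-G'(c)+W(c)$ is 1-Lipschitz. By (a), its norm is at most $1+\sqrt2$ on $\mathbb B(c,1)$.

Fix $t$, and restrict the integrand to a segment in $\mathbb B(c,1)\times\mathbb B(c,1)$ with direction $(h,k)$. Put $w=(1-t)h+tk$ and $N=\|h\|^2+\|k\|^2$. Then $\|w\|^2\le N$ and $\|k-h\|^2\le2N$. The restriction has a Lipschitz derivative, and almost everywhere its second derivative is bounded in absolute value by

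$$
\|w\|^2\|z-x\|+2(1+\sqrt2)\|w\|\,\|k-h\|\le(6+2\sqrt2)N\le9N .
$$

The claim thus holds for each integrand, and it follows for $R_c$ by integration. □

We now apply the two Lasry–Lions steps with $J$ inserted in the kernel:

$$
f_1(z)=\max_x\bigl\{f(x)+J(x,z)-2\|x-z\|^2\bigr\},\qquad
f_2(z)=\min_x\bigl\{f_1(x)+J(x,z)+22\|x-z\|^2\bigr\}. \tag{9}
$$

By (8), the term $J$ cancels the growth of $f$. Both extrema are therefore local, however large $\nabla f$ and $S$ may be.

**Lemma 4.2** *The function $f_2$ is well defined and has a locally Lipschitz gradient. Moreover,*

(a) $\|\nabla^2f_2-S\|\le54$ *almost everywhere;*

(b) $\|\nabla f_2-G\|\le6$ *everywhere.*

*Proof* Write $t=\|x-z\|$. By (8), the expression maximized in (9) is at most $f(z)+t-2t^2$, and it equals $f(z)$ at $x=z$. So the maximum is attained with $t\le\frac12$, and $f\le f_1\le f+\frac18$. For $z\in\mathbb B(c,\frac12)$ it follows that

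$$
(f_1-q_c)(z)=\max_{x\in\mathbb B(c,1)}\bigl\{(f-q_c)(x)+R_c(x,z)-2\|x-z\|^2\bigr\}.
$$

By Lemma 4.1(b), the function $f_1-q_c+\frac{13}2\|\cdot\|^2$ is a maximum of convex functions on $\mathbb B(c,\frac12)$, and so it is convex there. Since $c$ is arbitrary, $f_1$ is continuous.

The expression minimized in (9) is at least $f(z)-t+22t^2$, and at $x=z$ it is at most $f(z)+\frac18$. So the minimum is attained with $t\le\frac14$, and

$$
-\tfrac1{88}\le f_2-f\le\tfrac18 . \tag{10}
$$

Put $w=f_2-q_c$. For $z\in\mathbb B(c,\frac14)$ we have

$$
w(z)=\min_{x\in\mathbb B(c,1/2)}\Phi(x,z),\qquad \Phi(x,z):=(f_1-q_c)(x)+R_c(x,z)+22\|x-z\|^2 .
$$

(a) By Lemma 4.1(b), $\Phi(x,z)-\frac{53}2\|z\|^2$ is concave in $z$ for each $x$. Hence $w-\frac{53}2\|\cdot\|^2$ is concave. On the other hand,

$$
\Phi+\tfrac{53}2\|z\|^2=\Bigl[(f_1-q_c)(x)+\tfrac{13}2\|x\|^2\Bigr]+\Bigl[R_c+\tfrac92(\|x\|^2+\|z\|^2)\Bigr]+11\|x-2z\|^2
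$$

is jointly convex in $(x,z)$. Minimizing over $x$ shows that $w+\frac{53}2\|\cdot\|^2$ is convex.

Every mollification of $w$ therefore has its Hessian between $-53I$ and $53I$. Consequently $w$ is differentiable inside $\mathbb B(c,\frac14)$, and $\nabla w$ is 53-Lipschitz there. Since $\nabla^2q_c=S(c)$ and $S$ is 1-Lipschitz, (a) follows by covering $\mathbb R^d$ with countably many such balls.

(b) We have $\nabla w(c)=\nabla f_2(c)-G(c)$. Taylor's formula for $G$ gives $|J(c,c+h)-q_c(c+h)|\le\|h\|^3/6$. Together with (8) and (10), this shows that for $\|h\|=\frac1{10}$,

$$
\nabla w(c)^Th\le w(c+h)-w(c)+\tfrac{53}2\|h\|^2\le\tfrac18+\tfrac1{88}+\|h\|+\tfrac16\|h\|^3+\tfrac{53}2\|h\|^2<\tfrac6{10}.
$$

Choosing $h$ in the direction of $\nabla w(c)$ proves (b). □

*Proof of Theorem 4.1* Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. Put $\sigma=\sqrt{2/d}$ and $g(x)=\mathbb Ef_2(x+\sigma\xi)$. By Lemma 4.2, $f_2$ and its first two derivatives grow at most polynomially. So $g$ is smooth, and we may differentiate twice under the expectation.

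Since $\mathbb E\xi=0$, Lemma 4.2(b) gives

$$
\|\nabla g(x)-G(x)\|\le6+\mathbb E\|G(x+\sigma\xi)-G(x)-\sigma G'(x)\xi\|\le6+\tfrac12\sigma^2d=7 .
$$

Thus $\|\nabla g-\nabla f\|\le8$.

Next write $\nabla^2f_2=S+M$, where $\|M\|\le54$ almost everywhere. The Gaussian average of $S$ is 1-Lipschitz. The densities of $x+\sigma\xi$ and $z+\sigma\xi$ differ in $L^1$ by at most $\sqrt{2/\pi}\,\|x-z\|/\sigma$. Hence $\nabla^2g$ has Lipschitz constant at most

$$
1+54\sqrt{d/\pi}\le32\sqrt d .
$$

□

Returning to problem (1), we obtain the exact order of the gap.

**Theorem 4.2** *For $K\ge8$, let $\Gamma_K(d)$ be the least constant such that $L_1(K\delta)\le\Gamma_K(d)L_2(\delta)$ for all $\varepsilon,\delta>0$ and all data with $\operatorname{rank}\bar A\le d$. Then*

$$
10^{-7}K^{-4}\sqrt d\le\Gamma_K(d)\le32\sqrt d .
$$

*Proof* The lower bound is Corollary 3.2(b) with $m=d$.

For the upper bound, let the columns of $U$ be an orthonormal basis of the row space of $\bar A$, and put $f_0=f(U\,\cdot)$. Then $f=f_0(U^T\cdot)$. If $G$ is a $(\delta,L)$-smoothing of $\nabla f$, then $U^TG(U\,\cdot)$ is a $(\delta,L)$-smoothing of $\nabla f_0$. Theorem 4.1 gives a function $g_0$, and $g=g_0(U^T\cdot)$ has the same error and Lipschitz constant. Let $L$ decrease to $L_2(\delta)$. □

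The gap comes from asking for a Lipschitz *Jacobian*. One derivative lower it disappears for convex $f$. We include the short argument for contrast only; it combines the inexact-oracle inequality of [3] with the regularity of convex envelopes [6].

**Proposition 4.1** *Let $f\in C^1(\mathbb R^d)$ be convex, and let $G$ be $M$-Lipschitz with $\|G-\nabla f\|\le\delta$, where $M,\delta>0$. Then there is a convex function $g$ such that $\nabla g$ is $2M$-Lipschitz and $\|\nabla g-\nabla f\|\le3\delta$.*

*Proof* Integration along a segment gives

$$
f(x+h)\le f(x)+G(x)^Th+\delta\|h\|+\tfrac M2\|h\|^2. \tag{11}
$$

Define $Q_x(z)=f(x)+G(x)^T(z-x)+M\|z-x\|^2+\delta^2/(2M)$. By (11), $f\le Q_x$ for every $x$. Hence the convex envelope $g$ of $\inf_xQ_x$ satisfies $f\le g\le f+\delta^2/(2M)$.

Translating the points of a convex combination by $\pm h$ shows that

$$
g(z+h)+g(z-h)-2g(z)\le2M\|h\|^2 .
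$$

So $\nabla g$ exists and is $2M$-Lipschitz. Finally,

$$
\nabla g(x)^Th\le g(x+h)-g(x)\le f(x+h)-f(x)+\frac{\delta^2}{2M}.
$$

Applying (11) with $\|h\|=\delta/M$ gives $\|\nabla g-G\|\le2\delta$. □

**Remark 4.1** The function $g$ of Theorem 4.1 need not be convex when $f$ is, and (9) is not meant as a practical construction. We do not know whether the factor $\sqrt d$ suffices when $g$ must be convex. The lower bounds of Sects. 2 and 3 apply in particular to convex $g$.

**Remark 4.2** The gap of order $\sqrt m$ in Corollary 3.2(b) occurs at an error proportional to $m\varepsilon$. In the limit $\delta\to0$, we have shown that $m^{1/8}$ is the largest order for linearly independent inputs with bounded condition number. We do not know whether other data give a larger order in that limit.

## 5 Smooth support vector machines with nonlinear kernel

The kernel formulation in [4, Sect. 5] is problem (1) with $A$ replaced by the $m\times m$ kernel matrix, or by a reduced kernel matrix with $\tilde m$ columns. The results above apply to it directly.

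1. For a reduced kernel, Theorem 4.2 gives $L_1(8\delta)\le32\sqrt{\tilde m+1}\,L_2(\delta)$, regardless of the number of observations.

2. Take distinct inputs and a Gaussian kernel narrow enough that the eigenvalues of the kernel matrix lie in $[\frac12,\frac32]$. For small $\delta$, Corollary 3.1 shows that $L_1(\delta)$ and $L_2(\delta)$ both have order $m^2/\delta$. The first machine of [4] is then optimal in order among smoothings of either type.

3. Multiply the same kernel by $m^{3/8}$. For small $\delta$, every smoothing of the objective now needs $L$ of order at least $m^{17/8}/\delta$, while the machine (6) still achieves order $m^2/\delta$.
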